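# The Exact Number of Anomalies in Class Preserving Team Inference of Recursively Enumerable Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabe and Zeugmann studied indexed families of uniformly recursive languages that are learnable from positive data with $a$ anomalies, using uniformly decidable hypotheses. They showed that such a family is learnable in its own enumeration with $a$ anomalies by one machine, and with none by a team of $a+1$ machines. We determine what remains of these theorems for uniformly recursively enumerable (r.e.) families and hypothesis spaces.

First, for r.e. families learnable with $a$ anomalies, a team of $n$ machines with a class preserving hypothesis space needs, in the worst case, exactly
$$a+\left\lfloor \frac{a}{2^n-1}\right\rfloor$$
anomalies. Thus one machine needs $2a$, retaining the bound $a$ takes $\lceil\log_2(a+2)\rceil$ machines, and no team guarantees fewer than $a$. Second, the lower bound persists for success probabilities above $1/(n+1)$ and relative to every oracle that is not high. A high oracle lowers the worst case to $\lfloor a/n\rfloor$. Third, for the indexed families of Tabe and Zeugmann and a prescribed r.e. subfamily approximating every target within $c\ge1$, the worst case is $a+c+\lfloor a/n\rfloor$.

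Finally, for indexed families and decidable hypotheses, the displayed number is also the exact worst case when a learner from informant with $a$ anomalies and no mind change is replaced by a class preserving one with $n-1$ mind changes.

## 1 Introduction

In Gold's [11] model of inductive inference, a machine reads more and more examples of an unknown language and has to settle on a grammar for it. Two classical relaxations allow the final grammar to err on at most $a$ strings, called *anomalies* (cf. Case and Lynes [5]), and replace the machine by a *team* of which only one member has to succeed (cf. Smith [16]). A classical restriction demands that the hypothesis space be *class preserving*, i.e., that it describe exactly the languages to be learned.

Tabe and Zeugmann [18] brought these three notions together for Angluin's [1] indexed families. Membership is uniformly decidable both in their families and in their hypothesis spaces. In this setting the restriction costs nothing, since a family learnable with $a$ anomalies is so learnable in its own enumeration. Moreover, $a+1$ machines remove all anomalies, and a prescribed hypothesis space that approximates every target within $a$ can be used with $2a$ anomalies. Lange, Grieser and Zeugmann [14] continued the study of anomalies for indexed families.

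We ask whether decidability can be weakened to recursive enumerability. For exact learning by a single machine it can. De Jongh and Kanazawa [9] extended Angluin's characterization to r.e. families. Jain, Stephan and Ye [12] proved that every learnable r.e. family is learnable in each of its class preserving hypothesis spaces. On the other hand, Gao, Stephan and Zilles [10, Theorem 23] found class preservation to be restrictive for approximate learning in a different sense, which does not require convergence to one hypothesis. Recent tell-tale characterizations treat lists of hypotheses [6] and correctness up to an equivalence relation [7], but for learners that need not be computable. We know of no earlier determination of the number of anomalies that class preservation costs for r.e. families.

Our main result is that, for teams of size $n$, this number is
$$\beta(a,n)=a+\lfloor a/(2^n-1)\rfloor .$$
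The trade-off differs in two ways from the value $\lfloor a/n\rfloor$ familiar from function learning (cf. Smith [16], and Daley [8] for behaviorally correct inference). The excess over $a$ falls exponentially with the team size, while the first $a$ anomalies cannot be corrected at all.

For each $a$, one explicit r.e. family of regular languages witnesses the lower bound for all team sizes, all class preserving hypothesis spaces and all oracles that are not high. We also show that the bound $2a$ for approximating hypothesis spaces becomes $3a$ for r.e. subfamilies. Finally, $\beta$ reappears in the decidable setting of [18] when mind changes are counted.

Section 2 fixes the notation. Section 3 proves the main result. Section 4 treats indexed families with prescribed r.e. hypothesis spaces, and Section 5 treats mind changes. Conclusions and references follow in Sections 6 and 7.

## 2 Preliminaries

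Let $\mathbb N=\{0,1,2,\dots\}$. Throughout, $a,b\in\mathbb N$ and $n\ge1$. Languages are subsets of $\{0,1\}^*$, and $L=_bL'$ means $|L\triangle L'|\le b$.

A ***text*** for $L$ is an infinite sequence whose range is $L$. An ***informant*** for $L$ lists all strings, each labeled by its membership in $L$. We write $t_x$ for the initial segment of $t$ of length $x+1$, $\sigma^+$ for the set of strings in a finite sequence $\sigma$, and $\sqsubseteq$ for the prefix relation.

For recursion theory we refer to Soare [17]. The $e$th r.e. set is $W_e$, and $A'$ is the jump of $A$. An arbitrary set $A$ is called ***high*** if $\emptyset''\le_T A'$. The set $\mathit{Fin}=\{e\mid W_e\text{ is finite}\}$ is $\Sigma_2$-complete, and $\mathit{Cof}=\{e\mid W_e\text{ is cofinite}\}$ is $\Sigma_3$-complete. We put $Y=\emptyset''$ and fix a $\emptyset'$-recursive enumeration $Y_0\subseteq Y_1\subseteq\cdots$ of $Y$ by finite sets.

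**Definition 1.** *A **hypothesis space** is a sequence $\mathcal H=(H_h)_{h\in\mathbb N}$ of languages for which $\{(h,w)\mid w\in H_h\}$ is r.e. It is **decidable** if this set is recursive. An **r.e. family** is a hypothesis space of non-empty languages, and an **indexed family** is a decidable r.e. family.*

*The space $\mathcal H$ is **class preserving** for $\mathcal L$ if $range(\mathcal H)=range(\mathcal L)$. It is a **$c$-net** for $\mathcal L$ if $range(\mathcal H)\subseteq range(\mathcal L)$ and every $L\in range(\mathcal L)$ satisfies $L=_cH_h$ for some $h$.*

An ***inductive inference machine*** (abbr. IIM) is a recursive map from finite sequences to numbers. A ***probabilistic*** IIM also reads a sequence of rolls of a fair die with finitely many sides (cf. Pitt [15]). Machines have no oracle unless one is mentioned. By delaying computations, we may assume that every machine, with or without oracle, is total and uses at most $|\sigma|$ rolls on input $\sigma$.

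**Definition 2. (cf. [5, 15, 16])** *A run **succeeds** for $L$ with $b$ anomalies with respect to $\mathcal H$ if its hypotheses converge to some $h$ with $H_h=_bL$.*

*An IIM **learns** $L$ if it succeeds on every text for $L$. A **team** of IIMs learns $L$ if on every text for $L$ at least one member succeeds. A probabilistic IIM learns $L$ **with probability $p$** if on every text for $L$ it succeeds with probability at least $p$. A family is learned if all its languages are.*

Choosing a member at random turns a team of size $n$ into a probabilistic IIM with $p=1/n$. Hence lower bounds for $p>1/(n+1)$ apply to teams of size $n$.

The following two results are our point of departure.

**Proposition 1. (Tabe and Zeugmann [18])** *Let an IIM learn the indexed family $\mathcal L$ with $a$ anomalies with respect to a decidable hypothesis space. Then, with respect to $\mathcal L$ itself, some IIM learns $\mathcal L$ with $a$ anomalies, and some team of $a+1$ IIMs learns $\mathcal L$ without anomalies.*

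**Proposition 2. (Jain, Stephan and Ye [12])** *An r.e. family that some IIM learns without anomalies is so learnable with respect to every class preserving hypothesis space.*

A sequence $\sigma$ is ***stabilizing*** for an IIM $M$ on $L$ if $\sigma^+\subseteq L$ and $M(\sigma\tau)=M(\sigma)$ whenever $\tau^+\subseteq L$.

**Proposition 3. (Blum and Blum [3])** *If $M$ converges on every text for a non-empty language $L$, then $M$ has a stabilizing sequence on $L$.*

## 3 Class Preserving Inferability by a Team of IIMs from Text

We begin with the upper bound. Our machines use the usual search in the limit.

**Lemma 1.** *Let $R(u,t)$ be a condition that is uniformly $\Sigma_2$ relative to the text $t$. Some IIM converges on $t$ to a number $u$ satisfying $R(u,t)$, whenever there is one. The same holds relative to any oracle.*

*Proof.* Write $R(u,t)$ as $\exists v\,\forall y\,Q(u,v,t_y)$ with $Q$ recursive.

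**IIM:** "On input $t_x$, find the least pair $\langle u,v\rangle\le x$ such that $Q(u,v,t_y)$ holds for all $y\le x$. Output $u$, or output 0 if there is no such pair."

Every pair below the least true witness is eventually discarded, and that witness never is. □

The next proof matches stabilizing sequences of the target and of a hypothesis, as in the case $a=0$ (cf. [9, 12]). In addition, it matches their deviations from the conjecture of the given machine. Each matched deviation saves two anomalies, and this causes the exponential decrease.

**Theorem 2.** *Let an IIM $M$ learn the r.e. family $\mathcal L$ with $a$ anomalies with respect to a hypothesis space $\mathcal G$. Let $\mathcal H$ be class preserving for $\mathcal L$.*

(1) *Some team of $n$ IIMs learns $\mathcal L$ with $\beta(a,n)$ anomalies with respect to $\mathcal H$.*

(2) *If the team has a high oracle, or if $\mathcal G$ and $\mathcal H$ are decidable, then $\lfloor a/n\rfloor$ anomalies suffice.*

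*Proof.* Put $\Delta(X,\sigma)=X\triangle G_{M(\sigma)}$. If $X\in range(\mathcal L)$ and $\sigma$ is stabilizing for $M$ on $X$, then $|\Delta(X,\sigma)|\le a$. For the target $L$, let $k\le a$ be the maximum of $|\Delta(L,\sigma)|$ over all stabilizing sequences on $L$. By Proposition 3, $k$ is defined.

(1) Let $s=\lfloor a/(2^n-1)\rfloor+1$ and $\ell_r=(2^r-1)s$. Then $\ell_0=0$, $\ell_{r+1}=2\ell_r+s$ and $\ell_n>a$. For $r<n$, member $M_r$ searches in the limit for a triple $(h,\sigma,F)$, with $F$ finite, such that

(i) $\sigma$ is stabilizing for $M$ on both $L$ and $H_h$,

(ii) $|F|\ge\ell_r$ and $F\subseteq\Delta(L,\sigma)$,

(iii) $F\subseteq\Delta(H_h,\sigma)$.

It outputs the component $h$. Membership in $L$, $H_h$ and $G_{M(\sigma)}$ is $\Sigma_1$ relative to the text. Each condition is therefore a Boolean combination of $\Sigma_1$ conditions, and Lemma 1 applies.

Choose $r<n$ with $\ell_r\le k<\ell_{r+1}$. A triple for $M_r$ exists: take $H_h=L$, a sequence $\sigma$ attaining $k$, and $F=\Delta(L,\sigma)$. Every triple for $M_r$ satisfies
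$$|L\triangle H_h|=|\Delta(L,\sigma)\triangle\Delta(H_h,\sigma)|\le(k-\ell_r)+(a-\ell_r)\le a+s-1=\beta(a,n).\tag{$*$}$$
Hence $M_r$ succeeds.

(2) Now let $s=\lfloor a/n\rfloor+1$ and $\ell_r=rs$, and replace (iii) by $F=\Delta(H_h,\sigma)$. This condition is $\Pi_2$ and does not involve the text. For a high oracle $A$ it is $A'$-recursive, and hence $\Sigma_2$ relative to $A$. For decidable $\mathcal G$ and $\mathcal H$ it is $\Pi_1$. In either case Lemma 1 applies.

Again $\ell_n>a$, and the member with $\ell_r\le k<\ell_{r+1}$ finds a triple. For this triple,
$$|L\triangle H_h|=|\Delta(L,\sigma)\setminus F|\le k-\ell_r\le\lfloor a/n\rfloor. \qquad □$$

We turn to the lower bound. For $e\in\mathbb N$ and finite $D\subseteq\mathbb N$, define the regular language
$$C_e^D=\{1^e0^{x+1}\mid x\in\mathbb N\setminus D\}.$$
Then $|C_e^D\triangle C_e^E|=|D\triangle E|$, and languages with different lower indices are disjoint. For fixed $e$, the languages with $|D|\le a$ form a copy of the family used in Theorem 12 of [18].

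The first lemma lets a grammar withhold additional strings whenever a $\Sigma_2$ event occurs.

**Lemma 3.** *Let $S$ be a $\Sigma_2$ set. Let $(F_h)_{h\in\mathbb N}$ be a recursive sequence of explicitly given subsets of $\mathbb N$, each of size at most $a$. There are sets $F_h^S\supseteq F_h$ such that*

(1) *$F_h^S=F_h$ if $h\notin S$, and $|F_h^S|=a$ if $h\in S$,*

(2) *all elements of $F_h^S\setminus F_h$ are odd,*

(3) *$\{(h,x)\mid x\notin F_h^S\}$ is r.e.*

*Proof.* Let $f$ be a many-one reduction of $S$ to $\mathit{Fin}$. Call $u$ *active* for $h$ if $u=0$ or a new element enters $W_{f(h)}$ at step $u$.

If $|F_h|=a$, put $F_h^S=F_h$. Otherwise split the odd numbers outside $F_h$ into consecutive blocks $B_0,B_1,\dots$ of size $a-|F_h|$. Put $F_h^S=F_h\cup B_u$ if $u$ is the largest active number, and $F_h^S=F_h$ if there is no largest one.

Properties (1) and (2) are immediate. An element of $B_u$ lies outside $F_h^S$ iff $u$ is not active or some larger number is active. This gives (3). □

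Next we adapt the descent through locking sequences from Lemma 11 of [18]. Our descent may get stuck, and we shall extract information from the place where it does. Fix a hypothesis space $\mathcal H$, a bound $b$, and numbers
$$0=d_0\le d_1\le\dots\le d_n\le a.$$

**Definition 3.** *An index $h$ is **$e$-avoidable** if there is a finite set $Z$ with the following property. For all $r<n$ and all sets $D\subseteq D'$ of even numbers with $|D|=d_r$, $|D'|=d_{r+1}$ and $(D'\setminus D)\cap Z=\emptyset$, we have $|H_h\triangle C_e^{D'}|>b$.*

In particular, $h$ is $e$-avoidable if $H_h\triangle C_e^\emptyset$ is infinite.

Let $P$ be a probabilistic IIM with oracle $A$, and let $p>1/(n+1)$. Fix a rational $q$ with $1/(n+1)<q<p$. The function $\mu(\sigma,k)=\Pr[P(\sigma)\le k]$ is rational valued and $A$-recursive.

**Procedure $g$:** "On input $e$, let $D_0=\emptyset$, let $\sigma_{-1}$ be empty, and let $k_{-1}=-1$. Execute Stages $0,\dots,n-1$ and halt.

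**Stage $r$:**

(A) Search for $k_r\in\mathbb N$ and $\sigma_r\sqsupseteq\sigma_{r-1}$ with $\sigma_r^+\subseteq C_e^{D_r}$ such that $\mu(\sigma_r\tau,k_r)\ge(r+1)q$ whenever $\tau^+\subseteq C_e^{D_r}$.

(B) Search for a set $D_{r+1}\supseteq D_r$ of $d_{r+1}$ even numbers such that $\sigma_r^+\subseteq C_e^{D_{r+1}}$ and $|H_h\triangle C_e^{D_{r+1}}|>b$ for all $h\le k_r$."

The condition in (A) is decidable in $A'$, and the condition in (B) is r.e. in $\emptyset'$. Thus $g$ can be run with oracle $A'$ so that each search ends whenever it has a solution. We say that $g(e)$ is ***blocked in Stage $r$*** if it enters Step (B) of that stage and never leaves it.

**Lemma 4.**

(1) *Suppose that, for every set $D$ of at most $a$ even numbers, $P$ learns $C_e^D$ with probability $p$ and $b$ anomalies with respect to $\mathcal H$. Then $g(e)$ is blocked in some stage.*

(2) *If $g(e)$ is blocked in Stage $r$, then some $h\le k_r$ is not $e$-avoidable.*

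*Proof.* We derive (1) from the following claim.

*Claim.* If $r\le n$ and $D_r$ becomes defined, then there is a pair $(\sigma_r,k_r)$ satisfying the condition in (A).

*Proof of Claim.* Let $L=C_e^{D_r}$. By the preceding stage, $\sigma_{r-1}^+\subseteq L$, no $h\le k_{r-1}$ satisfies $H_h=_bL$, and
$$\mu(\sigma_{r-1}\tau,k_{r-1})\ge rq\quad\text{whenever }\tau^+\subseteq L .$$
For $r=0$ these statements are trivial.

Suppose that no pair exists. Let $\tau_{-1}=\sigma_{r-1}$. For $k=0,1,\dots$, append the $k$th string of $L$ to $\tau_{k-1}$. Then extend the result within $L$ to a sequence $\tau_k$ with $\mu(\tau_k,k)<(r+1)q$, which is possible by the supposition. The sequences $\tau_k$ are initial segments of one text for $L$.

For $k\ge k_{r-1}$, the event $k_{r-1}<P(\tau_k)\le k$ has probability less than $(r+1)q-rq=q$. Every successful run on this text belongs to all but finitely many of these events. By Fatou's lemma, the success probability is at most $q<p$. This contradiction proves the claim.

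By the claim, every Step (A) that is entered is completed. Since $(n+1)q>1$, the claim also shows that $D_n$ is never defined. So some Step (B) is entered and not completed, which proves (1).

For (2), suppose that all $h\le k_r$ are $e$-avoidable. Add $d_{r+1}-d_r$ new even numbers to $D_r$. Choose them outside the finitely many sets $Z$ involved, and so large that no string of $\sigma_r$ is removed. The resulting set solves (B). □

**Lemma 5.** *Let $a\ge1$, $b=\beta(a,n)-1$ and $d_r=(2^r-1)\lfloor a/(2^n-1)\rfloor$. Then $d_n\le a$. Moreover, $h$ is $e$-avoidable whenever $H_h=C_{e'}^E$ with $e'\ne e$ or $|E|=a$.*

*Proof.* Only the case $e'=e$, $|E|=a$ needs an argument. Take $Z=E$. For $D,D'$ as in Definition 3 we have $E\cap D'\subseteq D$. Hence
$$|E\triangle D'|\ge a+d_{r+1}-2d_r=\beta(a,n)>b. \qquad □$$

The last lemma is needed only for oracles. Its parity argument is in the spirit of Beigel et al. [2].

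**Lemma 6.** *Let $\emptyset'\le_TB$. Suppose that the characteristic function of $\mathit{Cof}$ is the limit of a $B$-recursive approximation whose number of changes per argument is bounded by a constant. Then $Y\le_TB$.*

*Proof.* Choose $m$ larger than that constant. The set of tuples $\vec y=(y_1,\dots,y_m)$ with an odd number of components in $Y$ is $\Sigma_3$, so it is many-one reducible to $\mathit{Cof}$. Its characteristic function therefore has a $B$-recursive approximation $\gamma(\vec y,z)$ with fewer than $m$ changes in $z$.

Suppose $Y\not\le_TB$. For every total $B$-recursive $f$ there is then some $y\in Y\setminus Y_{f(y)}$, and it can be found by a $B$-recursive search.

By induction on $j\le m$, we define a total $B$-recursive map that assigns numbers $y_1,\dots,y_j,z$ to each $(y_{j+1},\dots,y_m)$, with the following property.

> If none of $y_{j+1},\dots,y_m$ is in $Y_z$, then $y_1,\dots,y_j\in Y$, $\gamma(\vec y,z)=j\bmod2$, and $\gamma(\vec y,\cdot)$ has changed at least $j$ times up to $z$.

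For $j=0$, search for $z$ such that some component is in $Y_z$ or $\gamma(\vec y,z)=0$. This search ends.

For the step to $j+1$, fix $y_{j+2},\dots,y_m$. Let $f(y)$ be the number $z$ that the $j$th map assigns to $(y,y_{j+2},\dots,y_m)$. Find $y_{j+1}\in Y\setminus Y_{f(y_{j+1})}$, and take the associated $y_1,\dots,y_j$. Then search for $z'\ge f(y_{j+1})$ such that one of $y_{j+2},\dots,y_m$ is in $Y_{z'}$ or $\gamma(\vec y,z')=(j+1)\bmod2$.

This search ends: if none of $y_{j+2},\dots,y_m$ is in $Y$, then the induction hypothesis shows that exactly $j+1$ components are in $Y$. Furthermore, if none of $y_{j+2},\dots,y_m$ is in $Y_{z'}$, then the induction hypothesis applies at $f(y_{j+1})$, and one more change has occurred by $z'$. This completes the induction.

For $j=m$ the premise is vacuous and we obtain $m$ changes, a contradiction. □

Now we define the family. Let $\mathcal L_a$ consist of the languages
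$$\{C_e^D\mid e\in\mathbb N,\ |D|=a\}\ \cup\ \{C_e^D\mid e\in \mathit{Cof},\ |D|\le a\}.$$
To enumerate it, let $h=\langle e,D,i\rangle$ range over all triples with $e,i\in\mathbb N$ and $|D|\le a$. Apply Lemma 3 to $F_h=D$ and to the $\Sigma_2$ set
$$S=\{\langle e,D,i\rangle\mid\text{some }x\ge i\text{ is not in }W_e\}.$$
The languages $C_e^{F_h^S}$ are uniformly r.e. and have the required range.

A single IIM learns $\mathcal L_a$ with $a$ anomalies, even with respect to a decidable hypothesis space. It reads $e$ off the first string and conjectures $C_e^\emptyset$ forever.

**Theorem 7.** *Let $p>1/(n+1)$. Suppose that a probabilistic IIM with oracle $A$ learns $\mathcal L_a$ with probability $p$ and $b$ anomalies with respect to a hypothesis space $\mathcal H$.*

(1) *If $\mathcal H$ is class preserving for $\mathcal L_a$ and $A$ is not high, then $b\ge\beta(a,n)$.*

(2) *For all $\mathcal H$ and $A$, we have $b\ge\lfloor a/n\rfloor$.*

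*Proof.* (1) Suppose $b<\beta(a,n)$. Then $a\ge1$, and we may assume $b=\beta(a,n)-1$. Run $g$ with the numbers $d_r$ of Lemma 5.

If $e\in\mathit{Cof}$, then $g(e)$ is blocked by Lemma 4(1). If $e\notin\mathit{Cof}$, then every index is $e$-avoidable, by Lemma 5 and because $\mathcal H$ is class preserving. In that case $g(e)$ is not blocked, by Lemma 4(2). Consequently,
$$e\in\mathit{Cof}\iff g(e)\text{ is blocked}.$$

Let $\gamma(e,z)=1$ if $g(e)$ is inside a Step (B) after $z$ steps of computation, and $\gamma(e,z)=0$ otherwise. This is an $A'$-recursive approximation to $\mathit{Cof}$ with at most $2n$ changes. By Lemma 6, $A$ is high, a contradiction.

(2) Suppose $b<\lfloor a/n\rfloor$. Let $d_r=r\lfloor a/n\rfloor$, and fix $e\in\mathit{Cof}$. If $H_h\triangle C_e^\emptyset$ is finite, take $Z=\{x\mid 1^e0^{x+1}\notin H_h\}$. In Definition 3, each of the $\lfloor a/n\rfloor$ elements of $D'\setminus D$ then causes an anomaly. So every index is $e$-avoidable, and the two parts of Lemma 4 contradict each other. □

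Theorems 2 and 7 give the exact value.

**Corollary 8.** *Fix an oracle $A$. Let $b$ be least such that every r.e. family learnable by an IIM with $a$ anomalies is learnable with $b$ anomalies by a team of $n$ IIMs with oracle $A$, with respect to some class preserving hypothesis space. Then*
$$b=\begin{cases}\lfloor a/n\rfloor,&\text{if $A$ is high},\\ a+\lfloor a/(2^n-1)\rfloor,&\text{otherwise.}\end{cases}$$
*The value is the same if the hypothesis space must be the family itself, or if "some" is replaced by "every." It is also the same for probabilistic IIMs with success probability $p$, where $1/(n+1)<p\le1/n$.*

We have $\beta(a,n)=a$ iff $n\ge\lceil\log_2(a+2)\rceil$. In particular, both assertions of Proposition 1 fail for r.e. families whenever $a\ge1$. Likewise, $a=0$ is the only number of anomalies for which Proposition 2 holds.

For indexed families and decidable hypothesis spaces, exact team learning does not depend on the hypothesis space [18, Proposition 4]. This too fails for r.e. families, even if any finite number of anomalies is tolerated.

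**Corollary 9.** *There is an r.e. family of regular languages that a team of two IIMs learns without anomalies, but that no team learns up to finitely many anomalies with respect to any class preserving hypothesis space.*

*Proof.* Replace every language $L$ of $\mathcal L_1$ by the concatenation $L\cdot1^*$. One member conjectures $C_e^\emptyset\cdot1^*$. The other conjectures $C_e^{\{x\}}\cdot1^*$ for the least $x$ such that $1^e0^{x+1}$ has not appeared. One of them succeeds exactly.

Distinct languages of the new family differ infinitely, so a successful class preserving team would learn it exactly. Intersecting its hypotheses with $1^*0^+$ gives a class preserving hypothesis space for $\mathcal L_1$. Moreover, texts for $L$ can be converted effectively into texts for $L\cdot1^*$. We would thus obtain an exact class preserving team for $\mathcal L_1$, contrary to Theorem 7(1). □

## 4 Inferability of Indexed Families with Prescribed Grammars

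We return to the families of Proposition 1 and relax only the prescribed hypothesis space. Theorem 2 already covers class preserving spaces. We first give an upper bound for nets.

**Theorem 10.** *Let an IIM $M$ learn the indexed family $\mathcal L$ with $a$ anomalies with respect to a decidable hypothesis space $\mathcal G$. For every $c$-net $\mathcal H$ for $\mathcal L$, some team of $n$ IIMs learns $\mathcal L$ with $a+c+\lfloor a/n\rfloor$ anomalies with respect to $\mathcal H$.*

*Proof.* Use $\Delta$, $k$ and $\ell_r=r(\lfloor a/n\rfloor+1)$ as in Theorem 2(2). Member $M_r$ searches for $h$, sequences $\sigma,\rho$ and finite sets $F,E$ such that

(i) $\sigma$ is stabilizing for $M$ on $L$, and $\rho$ is stabilizing for $M$ on $H_h$,

(ii) $|F|\ge\ell_r$, $F\subseteq\Delta(L,\sigma)$ and $E\subseteq\Delta(H_h,\rho)$,

(iii) $G_{M(\sigma)}\triangle F=_cG_{M(\rho)}\triangle E$.

Condition (iii) is $\Pi_1$, so Lemma 1 applies. Let $\ell_r\le k<\ell_{r+1}$. A solution for $M_r$ exists: take $H_h=_cL$, a sequence $\sigma$ attaining $k$, any stabilizing $\rho$, and $F=\Delta(L,\sigma)$, $E=\Delta(H_h,\rho)$. For every solution, the triangle inequality gives
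$$|L\triangle H_h|\le(k-\ell_r)+c+a\le\lfloor a/n\rfloor+c+a. \qquad □$$

Both upper bounds are attained by indexed families.

**Theorem 11.** *For all $a,c\in\mathbb N$ there are an indexed family $\mathcal L$, learnable with $a$ anomalies with respect to itself, and a $c$-net $\mathcal H$ for $\mathcal L$ with the following property. If a probabilistic IIM with an oracle $A$ that is not high learns $\mathcal L$ with probability $p>1/(n+1)$ and $b$ anomalies with respect to $\mathcal H$, then*
$$b\ge\begin{cases}\beta(a,n),&\text{if }c=0,\\ a+c+\lfloor a/n\rfloor,&\text{if }c\ge1.\end{cases}$$

*Proof.* An index $h$ will code a tuple with first component $e$ and last component $i$, by a recursive bijection satisfying $h\ge i$. Let $S$ be the set of those $h$ for which
$$Y_i\cap\{0,\dots,e\}\ne Y\cap\{0,\dots,e\}.$$
This set is $\Sigma_2$. If the other components are fixed, then $h\notin S$ for all large $i$. Suppose that $b$ is below the asserted bound. We may assume that it is exactly one less.

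*Case 1.* $c=0$.

Let $\mathcal L$ be the canonical enumeration of all $C_e^D$ with $|D|\le a$. Conjecturing $C_e^\emptyset$ learns it with $a$ anomalies. For $h=\langle e,D,i\rangle$, put $F_h=D$ and $H_h=C_e^{F_h^S}$. Then $\mathcal H$ is class preserving. With the numbers $d_r$ of Lemma 5, every $h\in S$ is $e$-avoidable for all $e$.

*Case 2.* $c\ge1$.

Let $D$ range over sets of at most $a$ even numbers, and $E$ over sets of at most $a$ odd numbers. If $j$ is the canonical index of $D$, let $T_D=\{01^{cj+y}\mid1\le y\le c\}$. Each string of $T_D$ determines $D$.

Let $\mathcal L$ be the canonical enumeration of all languages $C_e^D$ and $C_e^{D\cup E}\cup T_D$. To learn it with $a$ anomalies, conjecture $C_e^\emptyset$ until a string of some $T_D$ appears, and $C_e^D\cup T_D$ afterwards.

For $h=\langle e,D,E,i\rangle$, put $F_h=E$ and
$$H_h=C_e^{D\cup F_h^S}\cup T_D.$$
The range of $\mathcal H$ consists of all languages $C_e^{D\cup E}\cup T_D$, so $\mathcal H$ is a $c$-net. Let $d_r=r\lfloor a/n\rfloor$. If $h\in S$ and $D'$ is a finite set of even numbers, then
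$$|H_h\triangle C_e^{D'}|=a+c+|D\triangle D'|.$$
With $Z=D$, the numbers newly added in Definition 3 contribute $\lfloor a/n\rfloor$ to the last term. So again every $h\in S$ is $e$-avoidable.

We finish both cases together. An index that is not $e$-avoidable has first component $e$ and lies outside $S$. By Lemma 4, each $g(e)$ is blocked in some Stage $r(e)<n$, and some such index is at most the number $k=k_{r(e)}$ computed by $g(e)$. Its last component is at most $k$ as well. Therefore
$$Y_k\cap\{0,\dots,e\}=Y\cap\{0,\dots,e\}.$$

Let $r^*$ be the largest value that $r(e)$ takes infinitely often. Choose $e_0$ such that $r(e)\le r^*$ for all $e\ge e_0$. Given $y$, run $g(e)$ in parallel for all $e\ge\max\{e_0,y\}$ until one computation defines $k_{r^*}$. For this computation $r(e)=r^*$, so $y\in Y$ iff $y\in Y_{k_{r^*}}$. Thus $Y\le_TA'$, a contradiction. □

For $n=1$ and $c=a$ the exact value is $3a$. Theorem 8 of [18] gives $2a$ when the net is decidable. Figure 1 collects the results.

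| Targets | Hypothesis space to be used | One IIM | Team of $n$ IIMs |
|---|---|---|---|
| indexed | decidable, class preserving | $a$ | $\lfloor a/n\rfloor$ |
| r.e. | class preserving, chosen or prescribed | $2a$ | $a+\lfloor a/(2^n-1)\rfloor$ |
| indexed | r.e., class preserving, prescribed | $2a$ | $a+\lfloor a/(2^n-1)\rfloor$ |
| indexed | r.e. $c$-net with $c\ge1$, prescribed | $2a+c$ | $a+c+\lfloor a/n\rfloor$ |

Figure 1: Worst case number of anomalies for families learnable from text with $a$ anomalies. Indexed targets are assumed to be so learnable with respect to a decidable hypothesis space.

The lower bound in the first row follows from Theorem 7(2), since the indexed family of Case 1 contains $\mathcal L_a$.

## 5 Inferability with Bounded Mind Changes from Informant

The function $\beta$ also occurs when everything is decidable. In this section an IIM reads informants and may postpone its first output. A *mind change* replaces a hypothesis by a different one. For exact learning, Lange [13] studied how the number of mind changes depends on the hypothesis space. Case, Jain and Ngo Manguelle [4] obtained trade-offs for machines that output only total programs.

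**Theorem 12.** *Consider the indexed families learnable from informant with $a$ anomalies and no mind change with respect to some decidable hypothesis space.*

(1) *Each of them is learnable from informant with $\beta(a,n)$ anomalies and at most $n-1$ mind changes with respect to every decidable class preserving hypothesis space.*

(2) *For one of them, no decidable class preserving hypothesis space admits fewer anomalies with at most $n-1$ mind changes.*

*Proof.* (1) Wait until the given machine outputs its only conjecture $G$, say on the segment $\sigma$. Every language of the family that is consistent with $\sigma$ is within $a$ of $G$.

Let $\ell_r$ be as in Theorem 2(1). For $r=0,\dots,n-1$ in turn, wait until the data contradict $G$ on at least $\ell_r$ strings. Then output the least $h$ such that $H_h$ is consistent with all data read. If $k=|L\triangle G|$ and $\ell_r\le k<\ell_{r+1}$, the output for $r$ is the last one. It shares at least $\ell_r$ deviations from $G$ with $L$, so the estimate $(*)$ applies.

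(2) We may assume $a\ge1$. Take the languages $C_e^D$ such that $|D|=a$, or $|D|\le a$ and $e\in\mathit{Fin}$.

To index them, let $\langle e,D,i\rangle$ with $|D|\le a$ describe $C_e^{D\cup E}$. Here $E=\emptyset$ if $|W_e|\le i$. Otherwise $E$ consists of the first $a-|D|$ numbers outside $D$ that exceed the step at which $W_e$ receives its $(i+1)$st element. Membership is uniformly decidable. The single conjecture $C_e^\emptyset$, made at the first positive example, learns this family with $a$ anomalies.

Suppose that $N$ learns it with $b=\beta(a,n)-1$ anomalies and at most $n-1$ mind changes, with respect to a decidable class preserving $\mathcal H$. Take $d_r$ from Lemma 5, and change the two steps of Procedure $g$ as follows.

(A) Extend $\sigma_{r-1}$ by the canonical informant for $C_e^{D_r}$ until the hypothesis of $N$ is some $h_r\notin\{h_0,\dots,h_{r-1}\}$. Call the resulting segment $\sigma_r$.

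(B) Search for a set $D_{r+1}\supseteq D_r$ of $d_{r+1}$ even numbers such that $C_e^{D_{r+1}}$ is consistent with $\sigma_r$ and differs from each of $H_{h_0},\dots,H_{h_r}$ on more than $b$ strings.

This procedure needs no oracle. Let $e\in\mathit{Fin}$. Every Step (A) ends, because the earlier hypotheses are wrong for the current target. If $D_n$ became defined, then $N$ would output $n+1$ different hypotheses on an informant for $C_e^{D_n}$. Hence the procedure is blocked.

If $e\notin\mathit{Fin}$, then all indices are $e$-avoidable by Lemma 5. Adding sufficiently large even numbers solves every Step (B), so the procedure is not blocked.

Whether the procedure is blocked can be decided in the limit. Thus $\mathit{Fin}\le_T\emptyset'$, a contradiction. □

## 6 Conclusion

Uniform decidability cannot be dropped from the theorems of Tabe and Zeugmann on proper learning, on error correction by teams, or on approximating hypothesis spaces. For r.e. families, the first two are replaced by the single exact bound $a+\lfloor a/(2^n-1)\rfloor$. For $a\ge1$, an oracle improves this bound if and only if it is high. For r.e. nets, the bound $2a$ of the third theorem becomes $3a$.

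Two questions remain open. Corollary 9 shows that a team with success ratio $1/2$ need not have any class preserving simulation, but we have not determined the trade-off for simulating teams with a larger success ratio. Moreover, Lemma 4 uses the fact that a successful run produces only finitely many hypotheses. It therefore does not settle the corresponding problem for behaviorally correct learning.
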